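\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ov}{\overline}

\title[Square-restricted phase retrieval for polyanalytic functions]{The exact rate of square-restricted phase retrieval in polyanalytic Fock spaces}
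\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bortolotto and Ramos showed that if $F$ is entire and $\abs F^2$ is within $\delta$ of $1$ in Gaussian $L^2$, then $F^2$ is within $C\delta$ of a unimodular constant. We determine what remains when the Cauchy--Riemann equation is weakened to $\bar\partial^{k+1}F=0$ with $k\geq1$. The largest possible distance is then asymptotic to
\[
 k\sqrt{\frac{2\ee\log 2}{\log(1/\delta)}}.
\]
We also classify all polynomial base points according to whether local stability is Lipschitz, H\"older or logarithmic, and we prove the Lipschitz estimate for squares for every window with a finite Hermite expansion. All results have counterparts without squares. The main tool is a quantitative form of Balk's theorem on polyanalytic functions of constant modulus.
\end{abstract}

\maketitle

\section{Introduction}

The short-time Fourier transform (STFT) of a signal $f\in L^2(\R)$ with window $g\in L^2(\R)$ is
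\[
 V_gf(x,\omega)=\int_\R f(t)\ov{g(t-x)}\ee^{-2\pi\ii t\omega}\dd t.
\]
When $g$ is the Gaussian, the Bargmann transform identifies the range of $V_g$ with the Fock space \cite[Section~3.4]{Groechenig}. This is the space of entire functions for which
\[
 \norm F^2:=\int_\C\abs F^2\dd\gamma,\qquad
 \mathrm d\gamma(z):=\frac1\pi\ee^{-\abs z^2}\dd m(z),
\]
is finite, where $m$ is Lebesgue measure. We use this norm for all measurable functions.

Hermite windows lead to polyanalytic functions. For $k\geq0$, let
\[
 \Pk_k:=\Bigl\{\sum_{l=0}^k\bar z^{\,l}f_l(z):f_0,\dots,f_k\text{ entire}\Bigr\}
\]
be the space of solutions of $\bar\partial^{k+1}F=0$ on $\C$. The full polyanalytic Fock space $\Pk_k\cap L^2(\gamma)$ has the orthonormal basis
\begin{equation}\label{eq:basis}
 \Phi_{l,n}=\frac{(\bar z-\partial)^lz^n}{\sqrt{l!\,n!}},\qquad 0\leq l\leq k,\quad n\geq0.
\end{equation}
Fixing $l$ gives the true polyanalytic space, which models the STFT with the $l$th Hermite window. The full space models superpositions of $k+1$ such transforms; see \cite{AF,Vasilevski}.

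Phase retrieval is the problem of finding $f$, up to a unimodular factor, from $\abs{V_gf}$. The Fourier transform of $\abs{V_gf}^2$ factors into the ambiguity functions of $f$ and $g$. Hence the solution is unique whenever the ambiguity function of $g$ is nonzero almost everywhere \cite{GKR}, as it is for every nonzero finite Hermite expansion. Stability is more delicate. It is never uniform in infinite dimensions \cite{CCD,AG}, and the estimates in terms of connectivity of the spectrogram \cite{GR} measure the data in Sobolev norms.

Two recent papers obtain stability in $L^2$. To describe both at once, let $p\in\{1,2\}$, let $\T$ be the unit circle, and put
\[
 d_p(F,G):=\inf_{\lambda\in\T}\norm{F^p-\lambda G^p},\qquad
 D_p(F,G):=\norm{\abs F^p-\abs G^p}.
\]
Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite[Theorem~1.5]{Bertolini} proved that $d_1(F,G)\leq C_GD_1(F,G)$ when $G$ is a polynomial and $F,G$ lie in the same true polyanalytic space. Bortolotto and Ramos \cite{BR} found a short proof of the square-restricted estimate
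\begin{equation}\label{eq:BR}
 d_2(F,1)\leq C\,D_2(F,1),\qquad F\in\Pk_0.
\end{equation}
It rests on the identity $\abs{\nabla\abs F^2}=\abs{(F^2)'}$, which, as they point out, is lost for polyanalytic $F$.

We ask how much of the \emph{estimate} is lost. The question makes sense on all of $\Pk_k$. Although phase retrieval fails there in general, since $\abs z=\abs{\bar z}$, it holds at the function $1$, because bounded elements of $\Pk_k$ are constant. The answer is that the linear rate becomes logarithmic, with a constant that can be computed. Throughout, $L:=\log(1/\delta)$.

\begin{theorem}\label{thm:main}
Let $k\geq1$. As $\delta\to0$,
\begin{align*}
 \sup\{d_2(F,1):F\in\Pk_k,\ D_2(F,1)\leq\delta\}&=(1+o(1))\,k\sqrt{\frac{2\ee\log2}{L}},\\
 \sup\{d_1(F,1):F\in\Pk_k,\ D_1(F,1)\leq\delta\}&=(1+o(1))\,\frac{k}{\sqrt L}.
\end{align*}
\end{theorem}

The obstruction is easy to describe. Balk \cite{Balk} proved that the solutions of $\bar\partial^{k+1}F=0$ and $\abs F=1$ on a domain are the quotients $\lambda\ov P/P$, where $P$ is a holomorphic polynomial of degree at most $k$ without zeros in the domain. A nonconstant quotient is not in $\Pk_k$, but the Gaussian weight barely sees a distant singularity. For example, the polynomial
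\[
 F(z)=\Bigl(1-\frac{\bar z}a\Bigr)\sum_{l<n}\Bigl(\frac za\Bigr)^l\in\Pk_1
 \qquad\text{satisfies}\qquad \abs{F(z)}=\Bigl\lvert1-\Bigl(\frac za\Bigr)^n\Bigr\rvert.
\]
For a suitable $n\asymp a^2$, its modulus is exponentially close to $1$, while its phase varies by about $1/a$ on the unit disc.

Our second result says that, up to a H\"older error, such quotients are the only source of instability at any polynomial. Polynomials are in $z$ and $\bar z$ unless they are called holomorphic.

\begin{theorem}\label{thm:structure}
Let $k\geq0$, $p\in\{1,2\}$, and let $G\neq0$ be a polynomial. There is $\theta\in(0,1)$ with the following property. If $F\in\Pk_k$, $0<\delta\leq\theta$ and $D_p(F,G)\leq\delta$, then there are a polynomial $G_1$ with $\abs{G_1}=\abs G$ and a holomorphic polynomial $P$ with $P(0)=1$ such that
\begin{enumerate}[(a)]
\item $\deg_{\bar z}G_1+\deg P\leq k$;
\item on the disc $\abs z\leq\theta\sqrt L$, the polynomial $P$ has no zeros and $\abs{F-G_1\ov P/P}\leq\delta^\theta$;
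\item $\norm{F^p-(G_1\ov P/P)^p}\leq\delta^\theta$.
\end{enumerate}
\end{theorem}

Any such $G_1$ divides $G\ov G$, so there are finitely many of them up to unimodular factors. To separate $G$ from the others, fix a small $\varepsilon>0$ and consider the local modulus of stability
\[
 \Omega(\delta):=\sup\{d_p(F,G):F\in\Pk_k,\ d_p(F,G)\leq\varepsilon,\ D_p(F,G)\leq\delta\}.
\]

\begin{theorem}\label{thm:classification}
Let $k\geq0$, $p\in\{1,2\}$, and let $G\in\Pk_k$ be a nonzero polynomial. If $\varepsilon$ is small enough, the following hold as $\delta\to0$.
\begin{enumerate}[(i)]
\item If $\deg_{\bar z}G<k$, then $\Omega(\delta)\asymp L^{-1/2}$.
\item If $\deg_{\bar z}G=k$ and $G$ has a nonconstant real-valued polynomial factor, then $\Omega(\delta)$ is $O(\delta^\theta)$ for some $\theta>0$, but it is not $O(\delta)$.
\item If $\deg_{\bar z}G=k$ and $G$ has no such factor, then $\Omega(\delta)=O(\delta)$.
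\end{enumerate}
\end{theorem}

When the competitors come from a single window, neither loss occurs. Thus \eqref{eq:BR} does extend to Hermite windows, although its proof does not.

\begin{corollary}\label{cor:hermite}
Let $f,g$ be nonzero finite linear combinations of Hermite functions, and let $p\in\{1,2\}$. There is $C>0$ such that, for every $h\in L^2(\R)$,
\[
 \inf_{\lambda\in\T}\norm{(V_gh)^p-\lambda(V_gf)^p}_{L^2(\R^2)}
 \leq C\norm{\abs{V_gh}^p-\abs{V_gf}^p}_{L^2(\R^2)}.
\]
\end{corollary}

The proofs have three ingredients. First, once $z$ and $\bar z$ are treated as independent variables, $F$ is a polynomial in one of them and $\ov F$ is a polynomial in the other. Lagrange interpolation then shows that $F$ is almost rational, which leads to Theorem~\ref{thm:structure}. Second, on one well-chosen circle $F$ is almost a Blaschke product times a monomial, and the three-circles theorem locates the poles. This gives the constant in Theorem~\ref{thm:main}. Third, the Lipschitz estimates follow from a bound for a polyanalytic function by the positive part of its real part.

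\subsection*{LLM Usage} This note was written by a large language model. The proofs have not been formalized.

\section{Main argument}

Constants may depend on $k$, $p$ and $G$. We extend $F=\sum\bar z^{\,l}f_l\in\Pk_k$ and its conjugate to entire functions on $\C^2$ by
\[
 F(z,w):=\sum_{l=0}^kw^lf_l(z)=\sum_{l=0}^k\frac{(w-\bar z)^l}{l!}\,\bar\partial^lF(z),
 \qquad F^*(z,w):=\ov{F(\bar w,\bar z)}.
\]
Then $F^*(z,\bar z)=\ov{F(z)}$, and $F^*$ is a polynomial of degree at most $k$ in $z$. An identity between entire functions that holds for $w=\bar z$ holds on $\C^2$.

Since $\Delta^{k+1}F=0$, we have the standard interior estimates
\begin{equation}\label{eq:interior}
 \abs{\nabla^lF(z)}\leq \frac{C_l}{r^{l+2}}\int_{\abs{\zeta-z}<r}\abs{F}\dd m,\qquad l\geq0,\quad r>0.
\end{equation}
In particular, a locally bounded sequence of solutions of $\bar\partial^{k+1}F=0$ has a locally uniformly convergent subsequence. The same holds, on $\C^2$, for a sequence in $\Pk_k$ that is bounded in $L^2(\gamma)$. Moreover, an element of $\Pk_k$ of polynomial growth is a polynomial.

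\begin{lemma}\label{lem:growth}
If $G$ is a polynomial of degree $\nu$, $F\in\Pk_k$ and $D_p(F,G)\leq\delta$, then
\begin{align}
 \abs{F(z)}^p&\leq C(1+\abs z)^{p\nu}+C(1+\abs z)\,\delta\,\ee^{\abs z^2/2},\label{eq:growth1}\\
 \abs{F(z,w)}&\leq C(1+\abs z+\abs w)^C\bigl(1+\delta\,\ee^{\abs z^2/2}\bigr)^{1/p}.\label{eq:growth2}
\end{align}
\end{lemma}

\begin{proof}
As in the weighted Cauchy estimate of \cite{BR}, we work at the scale $r=(1+\abs z)^{-1}$. On the disc of this radius about $z$, the Gaussian weight is comparable to $\ee^{-\abs z^2}$. By Cauchy--Schwarz, the average of $\abs{\abs F^p-\abs G^p}$ over the disc is at most $C(1+\abs z)\delta\ee^{\abs z^2/2}$. Now apply Jensen's inequality and \eqref{eq:interior} with $0\leq l\leq k$.
\end{proof}

We also need two elementary facts about holomorphic polynomials.

\begin{lemma}\label{lem:poly}
Let $P$ be a holomorphic polynomial of degree at most $N$, and let $r\geq1$.
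\begin{enumerate}[(a)]
\item For every entire $f$, we have $\norm P\sup_{\abs z\leq r/2}\abs f\leq C_N\sup_{\abs z\leq r}\abs{Pf}$.
\item If $P(0)=1$ and $P$ has no zeros in $\abs z<r$, then $\abs{P'(0)}\leq N/r$ and, wherever $P\neq0$,
\[
 \bigl\lvert(\ov P/P)^p-1+2\ii p\im(P'(0)z)\bigr\rvert\leq C_N\abs z^2/r^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Some circle $\abs z=r'$ with $r/2\leq r'\leq r$ is at distance at least $c_Nr$ from every root $a$ of $P$. On it $\abs{z-a}\geq c(1+\abs a)$, and hence $\abs P\geq c\norm P$. Apply the maximum principle to $f$.

(b) Write $P=\prod(1-z/a_i)$. For $\abs z\leq r/2$, expand $\ov P/P=\exp(-2\ii\im\log P)$. For $\abs z>r/2$, the left side is at most $2+2pN\abs z/r$.
\end{proof}

\subsection{Proof of the approximation theorem}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
If the theorem fails, then for each $j\geq2$ there is a counterexample $(F_j,\delta_j)$ with $\theta=1/j$. Put $L_j=\log(1/\delta_j)$. Call a sequence of numbers \emph{negligible} if it is $O(\delta_j^\alpha)$ for some $\alpha>0$. This property is preserved by taking roots and by multiplying by powers of $L_j$. For entire functions $R_j$ on $\C^2$, write $R_j\approx0$ if
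\[
 \sup\{\abs{R_j(z,w)}:\abs z,\abs w\leq c\sqrt{L_j}\}
\]
is negligible for some $c>0$. We pass to subsequences freely. By Lemma~\ref{lem:growth}, we may assume that $F_j$ converges locally uniformly on $\C^2$ to some $F_\infty$, with $\abs{F_\infty}=\abs G$ on $\C$.

\emph{Step 1: leaving the diagonal.} We claim that
\[
 U_j:=F_jF_j^*-GG^*\approx0.
\]
By \eqref{eq:growth2}, the functions $F_j$, $F_j^*$ and $U_j$ are $O(L_j^C)$ for $\abs z,\abs w\leq\sqrt{L_j}$. Also
\[
 \int_{\abs z\leq\sqrt{L_j}}\abs{U_j(z,\bar z)}^2\dd m\leq CL_j^C\ee^{L_j}\delta_j^2=CL_j^C\delta_j.
\]
Cauchy's estimates bound the gradient of $U_j$ by $CL_j^C$ on the bidisc of radius $\frac34\sqrt{L_j}$. Together with the integral bound, this shows that $U_j(z,\bar z)$ is uniformly negligible for $\abs z\leq\frac12\sqrt{L_j}$.

Now use the coordinates $x=(z+w)/2$ and $y=(z-w)/(2\ii)$. On $\abs x,\abs y\leq\frac14\sqrt{L_j}$, the function $U_j$ is $O(L_j^C)$, and it is negligible at real points. By the two-constants theorem, a holomorphic function bounded by $K$ on a disc and by $\eta\leq K$ on a diameter is bounded by $\eta^\beta K^{1-\beta}$ on the concentric disc of half the radius, where $\beta>0$ is absolute. Applying this in $x$ and then in $y$ proves the claim.

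\emph{Step 2: rational approximation.} Fix distinct points $w_0,\dots,w_k$ with $G(\bar w_l)\neq0$, and let $\ell_0,\dots,\ell_k$ be their Lagrange interpolation polynomials. Define
\[
 B_j(z):=\prod_{l=0}^kF_j^*(z,w_l),\qquad
 A_j(z,w):=\sum_{l=0}^k\ell_l(w)\,(GG^*)(z,w_l)\prod_{i\neq l}F_j^*(z,w_i).
\]
These are polynomials with bounded degrees and bounded coefficients, and $\deg_wA_j\leq k$. The limit of $B_j$ is nonzero, because $F_\infty^*(\bar w_l,w_l)\neq0$ for each $l$. Since $F_j(z,w)=\sum_l\ell_l(w)F_j(z,w_l)$, we have
\[
 B_jF_j-A_j=\sum_{l=0}^k\ell_l(w)\,U_j(z,w_l)\prod_{i\neq l}F_j^*(z,w_i)\approx0.
\]
Combining this with Step 1, we see that the polynomial $A_jA_j^*-GG^*B_jB_j^*$ has negligible coefficients.

We now use the \L ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}. It states that if $\Psi$ is a real polynomial map with nonempty zero set $Z$, then on each compact set $\operatorname{dist}(\cdot,Z)\leq C\abs\Psi^\alpha$ for some $C,\alpha>0$. Apply it to $\Psi(A,B)=AA^*-GG^*BB^*$ on the finite-dimensional space of pairs with the above degree bounds and $B$ holomorphic. After a negligible change of their coefficients, $A_j$ and $B_j$ satisfy
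\[
 A_jA_j^*=GG^*B_jB_j^*,\qquad B_jF_j-A_j\approx0,\qquad\norm{B_j}\geq c.
\]

\emph{Step 3: factorization.} Let $C_j$ be a greatest common divisor of $A_j$ and $B_j$ in $\C[z,w]$. Write $A_j=C_jA_j'$ and $B_j=C_jP_j$. Both $C_j$ and $P_j$ depend only on $z$, and
\[
 A_j'(A_j')^*=GG^*P_jP_j^*.
\]
Since $P_j$ is coprime to $A_j'$, it divides $(A_j')^*$. Thus $A_j'=G_1P_j^*$ for a polynomial $G_1$ with $G_1G_1^*=GG^*$.

Multiplying $P_j$ by a scalar $\mu$, and $C_j$ by $1/\mu$, multiplies $G_1$ by $\mu/\bar\mu$. There are finitely many choices of $G_1$ up to unimodular factors, so we may assume that $G_1$ is independent of $j$ and that $\norm{P_j}=1$. Then $\norm{C_j}\geq c$, and Lemma~\ref{lem:poly}(a) allows us to divide by $C_j$. We obtain
\begin{equation}\label{eq:rep}
 P_jF_j-G_1P_j^*\approx0,\quad\norm{P_j}=1,\quad G_1G_1^*=GG^*,\quad\deg_wG_1+\deg P_j\leq k.
\end{equation}
Among all subsequences and all choices satisfying \eqref{eq:rep} with $\deg P_j$ constant, take one for which this degree is smallest.

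\emph{Step 4: the zeros are far away.} Let $c$ be the constant implicit in the relation $\approx$ in \eqref{eq:rep}. Suppose that, along a subsequence, $P_j(a_j)=0$ with $\abs{a_j}\leq c\sqrt{L_j}$. Write $G_1=\sum_lg_l(z)w^l$. Setting $z=a_j$ in \eqref{eq:rep} and applying Lemma~\ref{lem:poly}(a) in the variable $w$, we find that every $g_l(a_j)$ is negligible.

By B\'ezout's identity, the value at $a_j$ of the greatest common divisor of the $g_l$ is negligible too. Hence the $g_l$ have a common root $a$ such that $a_j-a$ is negligible along a subsequence. Write $G_1=(z-a)G_2$ and $P_j=(z-a_j)Q_j$, so that $\norm{Q_j}\asymp1$. Replacing $a_j$ by $a$ in \eqref{eq:rep} and dividing by $z-a$ gives
\[
 Q_jF_j-(w-\bar a)G_2\,Q_j^*\approx0.
\]
After normalizing $Q_j$, this is \eqref{eq:rep} with $(w-\bar a)G_2$ in place of $G_1$, which contradicts minimality.

So $P_j$ has no zeros in $\abs z\leq c\sqrt{L_j}$ for large $j$. On the disc $\abs z\leq\frac c2\sqrt{L_j}$ we then have $\abs{P_j}\geq2^{-k}\abs{P_j(0)}\geq c'$, and therefore $F_j-G_1\ov{P_j}/P_j$ is uniformly negligible there. Outside this disc, the $L^2(\gamma)$ norm of $G^p$ is negligible, and that of $F_j^p$ exceeds it by at most $\delta_j$. Thus $\norm{F_j^p-(G_1\ov{P_j}/P_j)^p}$ is negligible.

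Finally, divide $P_j$ by $P_j(0)$ and absorb the resulting phase into $G_1$. Then (a)--(c) hold with $\theta=1/j$ for large $j$, contrary to the choice of $F_j$.
\end{proof}

\subsection{Proof of the exact rate}

Put
\[
 \rho_1:=\sqrt2,\qquad\rho_2:=\frac2{\sqrt{\ee\log2}}.
\]
Theorem~\ref{thm:main} asserts that the supremum is asymptotic to $\sqrt2\,pk/(\rho_p\sqrt L)$. We prove the lower bound at a general base point, since it is needed again later.

\begin{lemma}\label{lem:example}
Let $G\neq0$ be a polynomial with $\kappa:=k-\deg_{\bar z}G\geq1$. For all small $\delta$ there is a polynomial $F\in\Pk_k$ with $D_p(F,G)\leq\delta$ and
\[
 \frac{2p\kappa+o(1)}{\rho_p\sqrt L}\,\min_{t\in\C}\norm{(\im z-t)G^p}\leq d_p(F,G)\leq\frac C{\sqrt L}.
\]
\end{lemma}

\begin{proof}
Let $n$ be a large integer. Set $a=\sqrt n$ if $p=1$, and $a=\sqrt{4n/\ee}$ if $p=2$. Let $T$ be the Taylor polynomial of degree $\kappa-1$ of $x^{-n}$ at $x=1$, and define
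\[
 P(z):=(1-z/a)^\kappa,\qquad H(z):=1-(z/a)^nT(z/a),\qquad F:=G\,H\,\ov P/P.
\]
By construction $P$ divides $H$, so $F$ is a polynomial in $\Pk_k$. The coefficients of $T$ are $O(n^\kappa)$. The identity $\norm{z^l}^2=l!$ and Stirling's formula therefore give
\[
 \norm{G^p(H^p-1)}\leq Cn^C\Bigl[\Bigl(\frac n{\ee a^2}\Bigr)^{n/2}+\Bigl(\frac{pn}{\ee a^2}\Bigr)^{pn/2}\Bigr]
 =2Cn^C\ee^{-a^2/\rho_p^2}.
\]
Indeed, both terms in the bracket equal $\ee^{-n/2}$ if $p=1$, and both equal $2^{-n}$ if $p=2$.

Choose $n$ so that the right side is at most $\delta$ and $a=(\rho_p+o(1))\sqrt L$. Then $D_p(F,G)\leq\delta$, and Lemma~\ref{lem:poly}(b) gives
\[
 F^p=G^p\Bigl(1+\frac{2\ii p\kappa}a\im z\Bigr)+O(1/L)\qquad\text{in }L^2(\gamma).
\]
Both bounds follow, since $d_p(F,G)$ lies between the distance from $F^p$ to $\C G^p$ and $\norm{F^p-G^p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
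The lower bound is Lemma~\ref{lem:example} with $G=1$, where the minimum equals $1/\sqrt2$.

For the upper bound, let $F_j\in\Pk_k$ and $D_p(F_j,1)\leq\delta_j\to0$. It suffices to prove the bound along a subsequence. Theorem~\ref{thm:structure} provides approximations $\lambda_j\ov{P_j}/P_j$ with $\lambda_j\in\T$. The polynomials $q_j(\zeta):=P_j(\sqrt{L_j}\,\zeta)$ equal $1$ at the origin and have no zeros in $\abs\zeta\leq\theta$. We may therefore assume that $q_j\to q$ and $\lambda_j\to\lambda$. By Lemma~\ref{lem:poly}(b),
\[
 d_p(F_j,1)\leq\frac{\sqrt2\,p\,\abs{q'(0)}+o(1)}{\sqrt{L_j}}.
\]
It remains to show that $q$ has no zeros in $\abs\zeta<\rho_p$, for then $\abs{q'(0)}\leq k/\rho_p$.

By \eqref{eq:growth1}, the functions $F_j(\sqrt{L_j}\,\zeta)$ are locally bounded on $\abs\zeta<\sqrt2$. We may assume that they converge there, locally uniformly, to a polyanalytic function $\Phi$. The identity $q\Phi=\lambda\ov q$ holds near the origin, and hence on the whole disc by real analyticity. Since $\ov q/q$ has no limit at a zero of $q$, there are no such zeros in $\abs\zeta<\sqrt2$. This settles the case $p=1$.

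Let $p=2$. Put $n:=L_j/\log2$, so that $\delta_j=2^{-n}$; here $n$ need not be an integer. In polar coordinates, the bound $D_2(F_j,1)\leq\delta_j$ shows that there is a radius $r=r_j$ with $n\leq r^2\leq n+1$ and
\begin{equation}\label{eq:circle}
 \frac1{2\pi}\int_0^{2\pi}\bigl(\abs{F_j(r\ee^{\ii t})}^2-1\bigr)^2\dd t\leq\ee^{n+1}\delta_j^2=\ee\,(\ee/4)^n.
\end{equation}
Note that $r/\sqrt{L_j}\to s:=(\log2)^{-1/2}<\sqrt2$. We can thus write $q(s\zeta)=\prod_{i=1}^k(1-b_i\zeta)$ with $\abs{b_i}<1$, allowing $b_i=0$. The function
\[
 S_j(\zeta):=\zeta^kF_j(r\zeta,r/\zeta)
\]
is entire and equals $\zeta^kF_j(r\zeta)$ on $\T$. It converges to
\[
 \lambda\prod_{i=1}^k\frac{\zeta-\bar b_i}{1-b_i\zeta}
\]
uniformly on $\T$, and hence on the closed unit disc. By Rouch\'e's theorem, for large $j$ it has exactly $k$ zeros $\bar b_{j,i}$ in that disc, and $b_{j,i}\to b_i$. Consider
\[
 Q_j(\zeta):=S_j(\zeta)\prod_{i=1}^k\frac{1-b_{j,i}\zeta}{\zeta-\bar b_{j,i}}.
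\]
This function is entire, vanishes at $1/b_{j,i}$ whenever $b_{j,i}\neq0$, and tends to $\lambda$ uniformly on the closed unit disc.

On $\T$, the real part of $\log(Q_j/\lambda)$ is $\log\abs{F_j(r\zeta)}$. By \eqref{eq:circle}, its $L^2(\T)$ norm is $O((\ee/4)^{n/2})$. By Parseval's identity, the same bound holds for the imaginary part minus its mean. So there is $\mu_j\in\T$ such that the $L^2$ mean $M_j(t)$ of $Q_j-\mu_j$ on $\abs\zeta=t$ satisfies
\[
 M_j(1)\leq C(\ee/4)^{n/2}.
\]
On $\abs\zeta=\sqrt2$ we have $\abs{Q_j}\leq\abs{S_j}$, so \eqref{eq:growth2} gives
\[
 M_j(\sqrt2)\leq Cn^C(1+2^{-n}\ee^{n+1})^{1/2}\leq Cn^C(\ee/2)^{n/2}.
\]
Since $\log M_j(t)$ is convex in $\log t$, it follows that
\[
 M_j(t)\leq Cn^C(\ee t^2/4)^{n/2},\qquad1\leq t\leq\sqrt2.
\]
Hence $Q_j-\mu_j\to0$ locally uniformly on $\abs\zeta<2/\sqrt\ee$, and no point of this disc is a limit of zeros of $Q_j$. Therefore $\abs{b_i}\leq\sqrt\ee/2$ for every $i$. The zeros of $q$ are the points $s/b_i$ with $b_i\neq0$, and they have modulus at least $2s/\sqrt\ee=\rho_2$.
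\end{proof}

\subsection{Proof of the stability statements at polynomials}

The next lemma takes the place of the Cauchy--Riemann identity. It exploits the rapid rotation of Fock functions along large circles, which is also the mechanism behind the circle estimates of \cite{Bertolini}.

\begin{lemma}\label{lem:onesided}
Let $N\geq0$ and $\sigma=\ov G/\abs G$, where $G\neq0$ is a polynomial. There are $C,R>0$ such that every $Y\in\Pk_N\cap L^2(\gamma)$ satisfies
\[
 \norm Y\leq C\norm{(\re(\sigma Y))_+}+C\norm{Y\mathbf 1_{\abs z\leq R}}.
\]
\end{lemma}

\begin{proof}
In the basis \eqref{eq:basis} we have $\bar\partial\Phi_{l,n}=\sqrt l\,\Phi_{l-1,n}$ and $(\bar z-\partial)\Phi_{l,n}=\sqrt{l+1}\,\Phi_{l+1,n}$. Hence the function
\[
 M:=\abs Y+\abs{\bar\partial Y}+\abs{(\bar z-\partial)Y}
\]
satisfies $\norm M\leq C\norm Y$.

Fix $r\geq1$ such that $G$ does not vanish identically on $\abs z=r$; this holds for almost every $r$. Regard all functions as functions of $t$, where $z=r\ee^{\ii t}$, and write $\norm\cdot_r$ for the norm in $L^2(\mathrm dt)$. Since $\partial_t=\ii(z\partial-\bar z\bar\partial)$,
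\[
 \abs{\partial_tY-\ii r^2Y}\leq rM.
\]
Let $0\leq\alpha\leq2\pi$ and $\tau=\alpha/r^2$. Integrating the derivatives of $\ee^{-\ii r^2t}Y$ and of $\abs Y^2$, we obtain
\begin{equation}\label{eq:shift}
 \norm{Y(\cdot+\tau)-\ee^{\ii\alpha}Y}_r\leq\frac{2\pi}r\norm M_r,\qquad\sup_t\abs Y^2\leq Cr\norm M_r^2.
\end{equation}

On the circle, $G$ is a constant times a power of $\ee^{\ii t}$ times at most $2\deg G$ factors $\ee^{\ii t}-b$. The phase of each such factor has total variation at most $2\pi$. So the total variation of $\sigma$ is bounded independently of $r$, and $\norm{\sigma(\cdot+\tau)-\sigma}_r^2\leq C\tau\leq Cr^{-2}$. Together with \eqref{eq:shift}, this shows that $Z:=\sigma Y$ satisfies
\[
 \norm{Z(\cdot+\tau)-\ee^{\ii\alpha}Z}_r\leq Cr^{-1/2}\norm M_r.
\]
By translation invariance,
\[
 \norm{(\re(\ee^{\ii\alpha}Z))_+}_r\leq\norm{(\re Z)_+}_r+Cr^{-1/2}\norm M_r.
\]
Since $\abs Z\leq\sum_{l=0}^3(\re(\ii^lZ))_+$, we conclude that
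\[
 \norm Y_r\leq4\norm{(\re Z)_+}_r+Cr^{-1/2}\norm M_r.
\]
Square this and integrate over $r>R$ against the Gaussian weight. The last term contributes at most $CR^{-1}\norm Y^2$, which can be absorbed when $R$ is large.
\end{proof}

\begin{lemma}\label{lem:lipschitz}
Let $\E\subset\Pk_k$ be a complex subspace that is closed under locally uniform convergence, and let $G\in\E$ be a nonzero polynomial. Suppose that
\begin{equation}\label{eq:rigid}
 \{H\in\E:\re(\ov GH)=0\}=\ii\R G.
\end{equation}
Then there are $C,\varepsilon>0$ such that $d_p(F,G)\leq CD_p(F,G)$ for all $F\in\E$ with $d_p(F,G)\leq\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise there are $F_j\in\E$ with $0<d_p(F_j,G)\to0$ such that $u_j:=\abs{F_j}^p-\abs G^p$ satisfies $\norm{u_j}=o(d_p(F_j,G))$. Fix $z_0$ with $G(z_0)\neq0$, and multiply $F_j$ by a unimodular constant so that $F_j(z_0)/G(z_0)\geq0$. Any locally uniform subsequential limit $F$ satisfies $F^p\in\T G^p$, hence $F\in\T G$ by analyticity, and hence $F=G$. Thus $H_j:=F_j-G\to0$ locally uniformly.

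Define
\[
 (Y_j,\sigma):=(H_j,\ov G/\abs G)\quad\text{if }p=1,\qquad(Y_j,\sigma):=(\ov GH_j,1)\quad\text{if }p=2.
\]
Then $Y_j\in\Pk_{k+\deg G}\cap L^2(\gamma)$. For $p=1$ we have $u_j\geq\re(\sigma Y_j)$, and for $p=2$ we have $u_j=2\re Y_j+\abs{H_j}^2$. In both cases,
\[
 (\re(\sigma Y_j))_+\leq\abs{u_j},\qquad\abs{F_j^p-G^p}\leq4\abs{Y_j}+\abs{u_j}.
\]
Put $t_j:=\norm{Y_j}$. The second inequality gives $\norm{u_j}=o(t_j)$. The first, with Lemma~\ref{lem:onesided}, then gives
\begin{equation}\label{eq:nonzero}
 \norm{Y_j\mathbf 1_{\abs z\leq R}}\geq ct_j\qquad\text{for large }j.
\end{equation}

The functions $Y_j/t_j$ are locally bounded on $\C^2$, and so are the functions $H_j/t_j$. To see the latter when $p=2$, choose linear coordinates on $\C^2$ in which the leading coefficient of $G^*$ in the first variable is a nonzero constant, and apply Lemma~\ref{lem:poly}(a). Along a subsequence, $H_j/t_j$ therefore converges locally uniformly to some $H\in\E$, and $H\neq0$ by \eqref{eq:nonzero}.

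At points where $G\neq0$, we have $u_j/t_j\to p\abs G^{p-2}\re(\ov GH)$. Fatou's lemma gives $\re(\ov GH)=0$, so $H\in\ii\R G$. But $H(z_0)/G(z_0)$ is real. Hence $H=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
Up to unimodular factors, there are finitely many polynomials $G_1\notin\T G$ with $\abs{G_1}=\abs G$, and each has $d_p(G_1,G)>0$. Let $2\varepsilon$ be smaller than all these numbers. Suppose that $d_p(F,G)\leq\varepsilon$ and $D_p(F,G)\leq\delta$. Theorem~\ref{thm:structure} and Lemma~\ref{lem:poly}(b) give $d_p(F,G_1)\leq CL^{-1/2}$, which forces $G_1\in\T G$ for small $\delta$. With Lemma~\ref{lem:example}, this proves (i). If $\deg_{\bar z}G=k$, then $P=1$ by Theorem~\ref{thm:structure}(a), so $\Omega(\delta)\leq\delta^\theta$.

To finish (ii), let $K$ be a nonconstant real-valued factor of $G$, and set $H=\ii G/K\in\Pk_k$. For $t>0$ we have $\abs{G+tH}^2=\abs G^2+t^2\abs H^2$. By dominated convergence, $D_p(G+tH,G)=o(t)$ as $t\to0$. On the other hand, $d_p(G+tH,G)\asymp t$, because $H\notin\C G$. So $\Omega(\delta)$ is not $O(\delta)$.

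For (iii), we check \eqref{eq:rigid} with $\E=\Pk_k$ and decrease $\varepsilon$ if necessary. The greatest common divisor of $G$ and $G^*$ is invariant under $*$ up to a scalar, so it can be chosen real-valued on $\C$. By hypothesis it is constant, and therefore $G$ and $G^*$ have finitely many common zeros in $\C^2$.

If $H\in\Pk_k$ and $\re(\ov GH)=0$, then $H/G=-H^*/G^*$ is holomorphic off this finite set, and so it is entire by Hartogs' theorem. For all but finitely many $z$, it is a polynomial in $w$ of degree at most $k$ divided by one of degree exactly $k$. Thus it does not depend on $w$. Being an entire function of $z$ with imaginary values, it is an imaginary constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hermite}]
Let $k$ be the highest Hermite index occurring in $g$, and put $z=\sqrt{p\pi}\,(x-\ii\omega)$. By the formula for the STFT with Hermite windows \cite{AF}, there are a one-variable polynomial $W$ of degree $k$ and a unimodular function $\chi$, both independent of $h$, such that
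\[
 V_gh(x,\omega)=\chi(z)\,\ee^{-\abs z^2/(2p)}F_h(z),\qquad F_h=W(\bar z/p-\partial)\varphi_h.
\]
Here $\varphi_h$ is a dilate of the Bargmann transform of $h$. With $G:=F_f$, the claim becomes $d_p(F_h,G)\leq CD_p(F_h,G)$. Let
\[
 \E:=\{W(\bar z/p-\partial)\varphi:\varphi\text{ entire}\}\subset\Pk_k.
\]
The coefficient of $\bar z^k$ in such a function is a fixed nonzero multiple of $\varphi$. Hence $\E$ is closed under locally uniform convergence, and each polynomial in $\E$ is $F_h$ for a finite Hermite expansion $h$. By the uniqueness result recalled in the introduction, two polynomials in $\E$ with the same modulus agree up to a unimodular factor.

Suppose that $H\in\E$ and $\re(\ov GH)=0$. Then $G^*H=-GH^*$ has bounded degree in both $w$ and $z$, so it is a polynomial. Thus $H$ is rational and entire on $\C^2$, which makes it a polynomial. Since $\abs{G+H}=\abs{G-H}$, uniqueness gives $H\in\C G$, and then $H\in\ii\R G$. So Lemma~\ref{lem:lipschitz} applies, and the claim holds when $d_p(F_h,G)\leq\varepsilon$.

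We remove this restriction as in \cite[Proposition~2.3]{Bertolini}. If $F_j\in\E$ and $D_p(F_j,G)\to0$, then a subsequence converges locally uniformly to some $F\in\E$ with $\abs F=\abs G$. This $F$ is a polynomial, so $F\in\T G$. Pointwise convergence and convergence of the norms give $F_j^p\to F^p$ in $L^2(\gamma)$. Consequently there is $\delta_0>0$ such that $D_p(F_h,G)\leq\delta_0$ implies $d_p(F_h,G)\leq\varepsilon$. If instead $D_p(F_h,G)>\delta_0$, then
\[
 d_p(F_h,G)\leq D_p(F_h,G)+2\norm{G^p}\leq\bigl(1+2\norm{G^p}/\delta_0\bigr)D_p(F_h,G).\qedhere
\]
\end{proof}

\section{Comments}

\subsection{Comparison to \cite{Bertolini} and \cite{BR}}

When $f$ and $g$ are the Gaussian and $p=2$, Corollary~\ref{cor:hermite} is the estimate \eqref{eq:BR}. When $p=1$ and $g$ is a single Hermite function, it is the one-dimensional case of \cite[Theorem~1.5]{Bertolini}. That theorem holds in every dimension, whereas we have kept to the one-dimensional setting of \cite{BR}.

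For the Gaussian window, the case $p=2$ follows from the case $p=1$ applied to $F^2$. This deduction is unavailable for higher Hermite windows, because squaring does not preserve the true polyanalytic spaces. Theorems~\ref{thm:main}--\ref{thm:classification} concern competitors in the full space $\Pk_k$, for which neither paper gives a stability estimate. They show exactly when local Lipschitz stability at a polynomial survives this enlargement. For instance, it survives at $\bar z^k$, but not at the function $\Phi_{1,1}=\abs z^2-1\in\Pk_1$.

\subsection{Balk's quotients and zero-free discs}

The constants in Theorem~\ref{thm:main} have a meaning for entire functions. If an entire function $H$ vanishes at $a\neq0$, then $H\cdot\ov{(1-z/a)}/(1-z/a)$ lies in $\Pk_1$ and has the same modulus as $H$. So the theorem and the construction in Lemma~\ref{lem:example} identify $(\rho_p+o(1))\sqrt L$ as the radius of the largest disc about the origin on which $D_p(H,1)\leq\delta$ excludes zeros. Since $\rho_2\approx1.457$ exceeds $\rho_1=\sqrt2$, the guaranteed disc is larger for squares than for general Fock functions.

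We have not determined the best H\"older exponent in Theorem~\ref{thm:structure} or in Theorem~\ref{thm:classification}(ii). It cannot be independent of $k$, as the classical Butterworth factorization shows. Let $\zeta_1,\dots,\zeta_k$ be the roots of $\zeta^{2k}=-1$ in the upper half-plane, and take
\[
 G=(1+\abs z^2)^k,\qquad F=\prod_{l=1}^k(1+\abs z^2+t\zeta_l),\qquad t\downarrow0.
\]
Then $\abs F^2=G^2+t^{2k}$, while $d_p(F,G)\asymp t$ because $\sum\zeta_l\neq0$. At this base point the exponent is therefore at most $1/(2k)$.

\end{document}
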